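\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\F}{\mathrm F}
\newcommand{\eps}{\varepsilon}
\newcommand{\dstat}{d_{\rm stat}}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Thresholds for Accumulated Sub-Sampling Matrices\\
with Applications to Statistical Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
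Accumulative sub-sampling compresses a matrix to $d$ rows, each a signed sum of $m$ sampled rows. Chen and Yang showed that it approximates matrix products in spectral norm with a dimension $d$ that does not depend on the quality $\beta$ of the sampling probabilities, at the price of several logarithmic factors in the input size. In this paper we determine, up to absolute constants, the pairs $(d,m)$ for which the guarantee holds, in terms of the stable rank $s$, the accuracy $\eps$, the failure probability $\rho$ and $\beta$. Unless $\rho$ is extremely small, the necessary and sufficient conditions are $d\gtrsim (s+\log(1/\rho))/\eps^2$ and $md\gtrsim s\log(s/\rho)/(\beta\eps^2)$. The method thus attains the dimension of a Gaussian sketch and the sparsity of plain sub-sampling at the same time. For extremely small $\rho$ a third threshold appears, which we also determine. We further show that $m=O(\beta^{-1}\log s)$ recovers the worst-case Gaussian error with its leading constant. As applications, we remove all logarithmic oversampling from the projection dimension of the method in low-rank approximation and kernel ridge regression.
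\end{abstract}

\section{Introduction}

Random projection replaces a tall data matrix by a short one before an expensive operation is applied to it. Two quantities govern the cost. The number of non-zero entries of the projection matrix determines the work needed to compress the data, and its number of rows determines the work needed afterwards. Importance sampling is very good on the first count, and Gaussian sketching on the second.

To be precise, let $A\in\R^{n\times p_A}$ and $B\in\R^{n\times p_B}$ have stable ranks at most $s$. We look for a random $\Pi\in\R^{d\times n}$ such that
\[
\|A^\T\Pi^\T\Pi B-A^\T B\|\le\eps\|A\|\|B\|
\]
with probability $1-\rho$. A Gaussian matrix achieves this with $O((s+\log(1/\rho))/\eps^2)$ rows \cite{CNW}, but it is dense. If we have sampling probabilities that are at least $\beta$ times the ideal ones, sub-sampling achieves it with $O(s\log(s/\rho)/(\beta\eps^2))$ non-zero entries (see \cite{RV,Tropp15}), but each of them occupies a separate row.

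Chen and Yang \cite{CY} proposed \emph{accumulative sub-sampling}, which adds $m$ independent, randomly signed sub-sampling matrices with $d$ rows each. Their main result \cite[Theorem~4.1]{CY} gives the above guarantee when
\begin{equation}\label{eq:CY}
d\gtrsim\frac s\eps\log\frac n\rho\,\max\Big\{\frac1\eps,\log\frac n\rho\Big\},\qquad
md\gtrsim\frac s{\beta\eps}\log\frac n\rho\,\max\Big\{\frac1\eps,\log^2\frac n\rho\Big\}.
\end{equation}
For fixed $\eps$ and $\rho$, this asks for $s\log^2n$ rows where a Gaussian sketch needs $s$, and for $\beta^{-1}s\log^3n$ samples where sub-sampling needs $\beta^{-1}s\log s$. Later work on related sketches reached the Gaussian dimension, but with more non-zero entries than sub-sampling (Table~\ref{tab}). We ask whether any loss is necessary.

\smallskip\noindent
\textbf{Contribution 1: Necessary and sufficient conditions on $d$ and $m$.}
We prove that \eqref{eq:CY} can be replaced by
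\begin{equation}\label{eq:simple}
d\gtrsim\frac{s+\log(1/\rho)}{\eps^2},\qquad md\gtrsim\frac{s\log(s/\rho)}{\beta\eps^2}
\end{equation}
whenever $\log(1/\rho)\le\eps^{-1}\log^2(es/\eps)$. No sketch that knows only the sampling probabilities can use fewer non-zero entries, up to a constant. For smaller $\rho$ the conditions \eqref{eq:simple} can be insufficient. We find the missing third condition and prove that the three together are necessary and sufficient, with no restriction on the relative sizes of $s$, $1/\beta$, $1/\eps$ and $1/\rho$.

\smallskip\noindent
\textbf{Contribution 2: The Gaussian constant, and consequences for statistical computation.}
For $d\ge s$ and $m\gg\beta^{-1}\log s$, we show that the relative error is at most $(1+o(1))(2\sqrt{s/d}+s/d)$ as $s\to\infty$. This is the error of a dense Gaussian sketch on an $s$-dimensional subspace. We also obtain Nystr\"om approximation and sketched kernel ridge regression (KRR) with $d$ proportional to the statistical dimension.

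\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Input & Rows $d$ & Non-zero entries\\
\midrule
Sub-sampling & general & $s\log s/(\beta\eps^2)$ & $s\log s/(\beta\eps^2)$\\[3pt]
Accumulation \cite{CY} & general & $s\big(\frac{\log n}{\eps^2}+\frac{\log^2n}{\eps}\big)$ & $\frac s\beta\big(\frac{\log n}{\eps^2}+\frac{\log^3n}{\eps}\big)$\\[3pt]
LESS \cite{CDDR} & subspace & $s/\eps^2$ & $s\log^4s/(\beta\eps^6)$\\[3pt]
LESS, independent columns \cite{CDD1} & subspace & $s/\eps^2$ & $n+\frac s\beta\big(\frac{\log^{2.5}s}{\eps}+\log^3s\big)$\\[3pt]
Sub-sampling followed by \cite{Heidary} & subspace & $s/\eps^2$ & $s\log^2s/(\beta\eps^3)$\\[3pt]
Accumulation, this paper & general & $s/\eps^2$ & $s\log s/(\beta\eps^2)$\\
\bottomrule
\end{tabular}
\caption{\textbf{Sufficient sizes, up to constants}, for fixed $\rho$ and $1/\eps\le\mathrm{poly}(s)$. ``Subspace'' means that $A=B$ has $s$ orthonormal columns.}
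\label{tab}
\end{table}

\subsection{Related work}

Among data-oblivious methods, the central question has been the conjecture of Nelson and Nguyen \cite{NN} that $O(s/\eps^2)$ rows and $O(\eps^{-1}\log s)$ non-zero entries per column suffice to embed an $s$-dimensional subspace. After progress in \cite{CDDR,CDD1,CDD2,Tropp26,Tikhomirov}, Heidary \cite{Heidary} proved it for the SparseStack construction. Such sketches read all $n$ rows of the input.

Among data-adaptive methods, the closest are the leverage score sparsified (LESS) embeddings of Derezi\'nski, Liao, Dobriban and Mahoney \cite{DLDM}, whose rows also combine several sampled rows with random signs. Chenakkod, Derezi\'nski, Dong and Rudelson \cite[Theorem~1.3]{CDDR} reached the Gaussian dimension for subspaces with $O(\beta^{-1}\eps^{-4}\log^4s)$ non-zero entries per row. Chenakkod, Derezi\'nski and Dong \cite[Theorem~3.10 and Remark~3.11]{CDD1} improved the dependence on $\eps$, with polylogarithmic factors remaining. For fixed $\rho$, our result needs $O(\beta^{-1}\log s)$ entries per row for every $\eps$, and it depends on the stable rank instead of the rank. Our third threshold has a precedent for a single vector: a term of the same form occurs in the sharp analysis of feature hashing by Freksen, Kamma and Larsen \cite{FKL}.

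Our proof borrows three ideas. The first is to treat a random matrix as a multiplication operator on low-order functions of the randomness. This is the method of Heidary \cite{Heidary} and of Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW}. Our Lemma~\ref{lem:op} adapts the Gaussian argument behind \cite[Proposition~1.3 and Theorem~1.5]{BKNPW} to general independent summands. The second is Gaussian smoothing of exponential moments, as in \cite{CG,Zhivotovskiy}. The third is to control exceptional samples through their sparse linear combinations, as in \cite{ALPT}.

\subsection{Paper outline}

Section~\ref{sec:bg} fixes the notation. Section~\ref{sec:structure} decomposes the error and explains the proof. Section~\ref{sec:results} states the main results, and Section~\ref{sec:app} applies them. All proofs are given in the appendices.

\section{Background and Notations}\label{sec:bg}

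We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\F$ for the Frobenius norm, and $A_{(j)}$ for the $j$-th row of $A$, viewed as a column vector. For a random scalar or vector, $\|\xi\|_{L^r}=(\E\|\xi\|^r)^{1/r}$. The letters $C$ and $c$ denote positive absolute constants, which we do not optimize, and $\lesssim,\gtrsim,\asymp$ hide such constants.

\smallskip\noindent\textbf{The sketch and its guarantee.}
Both definitions are those of \cite{CY}.

\begin{definition}[Accumulative sub-sampling matrix]
For $i\in[d]$ and $k\in[m]$, let $J_{ik}\in[n]$ have law $p=\{p_j\}_{j=1}^n$ and let $\eta_{ik}$ be a uniform sign, all independent. The $(m,d,p)$-accumulative sub-sampling matrix $\Pi\in\R^{d\times n}$ has rows
\[
\Pi_{(i)}=\frac1{\sqrt{md}}\sum_{k=1}^m\frac{\eta_{ik}}{\sqrt{p_{J_{ik}}}}\,e_{J_{ik}}.
\]
\end{definition}

\begin{definition}[Approximate matrix multiplication]
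A random matrix $\Pi$ has the $(\eps,\rho)$-AMM property for $A,B$ if
$\PP\{\|A^\T\Pi^\T\Pi B-A^\T B\|>\eps\|A\|\|B\|\}<\rho$.
\end{definition}

We take $0<\rho<1/2$ and $0<\eps\le1$ throughout. The zero matrix already achieves $\eps=1$.

\smallskip\noindent\textbf{Stable rank and sampling quality.}
The stable rank of $A\neq0$ is $s_A=\|A\|_\F^2/\|A\|^2$. The following are the hypotheses of \cite[Theorem~4.1]{CY}, without their standing assumption on $n,p_A,p_B$.

\begin{definition}[Admissible input]
Let $s\ge1$ and $\beta\in(0,1]$. The triple $(A,B,p)$ is $(s,\beta)$-admissible if $s_A,s_B\le s$ and, for all $j\in[n]$,
\[
p_j\ge\beta\frac{w_j}{\sum_{j'}w_{j'}},\qquad\text{where }
w_j=\max\Big\{\frac{\|A_{(j)}\|^2}{\|A\|^2},\frac{\|B_{(j)}\|^2}{\|B\|^2}\Big\}.
\]
\end{definition}

\noindent\textbf{Logarithmic parameters.}
We set
\begin{equation}\label{eq:params}
q=\log\frac{es}\rho,\qquad\ell=\log\frac{ed}q,\qquad\kappa=\frac q\ell.
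\end{equation}
The last two are used only when $d\ge q$, so that $\ell\ge1$ and $\kappa\le q$. Note that $q\ge1$ and $s+q\asymp s+\log(1/\rho)$.

\section{The Structure of Accumulative Sub-Sampling}\label{sec:structure}

\subsection{Separating sampling from accumulation}\label{sec:decomp}

Fix an admissible input and rescale it so that $\|A\|=\|B\|=1$. Put
\[
a_{ik}=A_{(J_{ik})}/\sqrt{p_{J_{ik}}},\qquad b_{ik}=B_{(J_{ik})}/\sqrt{p_{J_{ik}}},\qquad L=2s/\beta,
\]
and let $(a,b)$ denote a generic copy of $(a_{ik},b_{ik})$. Rows with $p_j=0$ vanish, and $\sum_jw_j\le2s$. Hence
\begin{equation}\label{eq:basic}
\|a\|^2\le L,\qquad\E aa^\T=A^\T A\preceq I,\qquad\E\|a\|^2=s_A,\qquad\E ab^\T=A^\T B,
\end{equation}
and likewise for $b$. For each row $i$ of the sketch define
\[
x_i=\sum_k\eta_{ik}a_{ik},\qquad y_i=\sum_k\eta_{ik}b_{ik},\qquad H_i=\sum_ka_{ik}b_{ik}^\T,
\]
\[
X_i=x_iy_i^\T-H_i=\sum_{k\ne l}\eta_{ik}\eta_{il}\,a_{ik}b_{il}^\T.
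\]
The rescaled error is
\begin{equation}\label{eq:decomp}
Z:=md\,(A^\T\Pi^\T\Pi B-A^\T B)=D+\sum_{i=1}^dX_i,\qquad D=\sum_{i,k}(a_{ik}b_{ik}^\T-A^\T B).
\end{equation}
Here $D$ is the rescaled error of plain sub-sampling with $md$ samples, and $\sum_iX_i$ is the cost of merging these samples into $d$ rows.

\subsection{Overview of proof techniques}\label{sec:overview}

The matrix Bernstein inequality, applied to $\sum_iX_i$, multiplies the variance $dm^2s$ by a logarithm. It therefore cannot give $d\asymp s$. We instead split the rows according to the Gram matrices of their samples,
\[
G_i^A=\sum_ka_{ik}a_{ik}^\T,\qquad G_i^B=\sum_kb_{ik}b_{ik}^\T.
\]
Given thresholds $\Theta,F_A,F_B>0$, we call row $i$ \emph{regular} if
\begin{equation}\label{eq:regular}
\|G_i^A\|\le\Theta,\qquad\|G_i^B\|\le\Theta,\qquad\tr G_i^A\le F_A,\qquad\tr G_i^B\le F_B.
\end{equation}
This event does not involve the signs. Discarding the irregular rows therefore keeps the summands centered and does not increase their second moments.

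For the regular rows we use one operator inequality at two levels. Applied across the rows, it reduces the $2h$-th moment to a term of Gaussian size and a sum over only $h$ rows. Applied again to the signs inside those $h$ rows, it bounds that sum in terms of \eqref{eq:regular}. In the result, $h$ is added to $s$ instead of multiplying it.

Irregular rows cannot be excluded when $\rho$ is very small. We show that there are at most $\kappa$ of them, and we bound the contribution of \emph{every} set of $\kappa$ rows at once. This step produces the third threshold.

\subsection{A comparison with compositional sketching}

One can also reach the Gaussian dimension by sub-sampling first and then applying an oblivious embedding, in the spirit of \cite{CNW}. With the embedding of \cite{Heidary}, each sampled row is added to about $\eps^{-1}\log(s/\rho)$ output rows. Accumulation adds each sampled row to exactly one. As observed in \cite{CY}, this second stage is not an embedding by itself. Our proof analyzes the two stages together: the randomness of the samples is what makes most rows regular.

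\section{Theoretical Results for Accumulative Sub-Sampling}\label{sec:results}

For a constant $C_\star>0$ and with the notation \eqref{eq:params}, consider the conditions
\begin{equation}\label{eq:cond}
\text{(a) } d\ge C_\star\frac{s+q}{\eps^2},\qquad
\text{(b) } md\ge C_\star\frac{s\,q}{\beta\eps^2},\qquad
\text{(c) } md\ge C_\star\frac{s\,\kappa\min\{\kappa,m\}}{\beta\eps}.
\end{equation}
Our main result says that they are sufficient. It is proved, with its corollary, in Appendix~\ref{app:upper}.

\begin{theorem}[Sufficiency]\label{thm:upper}
There is an absolute constant $C\ge2$ with the following property. If \eqref{eq:cond} holds with $C_\star=C$, then for every $(s,\beta)$-admissible $(A,B,p)$ the $(m,d,p)$-accumulative sub-sampling matrix has the $(\eps,\rho)$-AMM property for $A,B$.
\end{theorem}

\begin{corollary}\label{cor:simple}
If $\log(1/\rho)\le\eps^{-1}\log^2(es/\eps)$, then Theorem~\ref{thm:upper} holds without condition \textup{(c)}, for a larger absolute constant $C$.
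\end{corollary}

Since stable ranks are at most $n$ and $\kappa\le q$, the conditions \eqref{eq:CY} imply \eqref{eq:cond} with $s=\max\{s_A,s_B\}$, up to constants. So Theorem~\ref{thm:upper} contains \cite[Theorem~4.1]{CY} for all $\eps\le1$. For fixed $\rho$ it allows $d\asymp s/\eps^2$ and $m\asymp\beta^{-1}\log(es)$. The accuracy then affects only $d$, and the sampling quality affects only $m$.

\smallskip\noindent\textbf{Results on optimality.}
None of the three conditions can be weakened, even for subspaces. The next two statements are proved in Appendix~\ref{app:lower}.

\begin{theorem}[Necessity]\label{thm:lower}
There are absolute constants $c,\eps_0,\rho_0>0$ with the following property. Let $s\ge2$ be an integer, $\beta\in(0,1]$, $\eps\le\eps_0$ and $\rho\le\rho_0$. Suppose that the $(m,d,p)$-accumulative sub-sampling matrix has the $(\eps,\rho)$-AMM property for every $(s,\beta)$-admissible $(A,A,p)$ with $A^\T A=I_s$. Then $d\ge q$, and \eqref{eq:cond} holds with $C_\star=c$.
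\end{theorem}

A standard testing argument extends condition (b) to all sketches that depend on the input only through $p$.

\begin{proposition}\label{prop:any}
Let $s,\beta,\eps,\rho$ be as in Theorem~\ref{thm:lower}. Suppose that for all large $n$ some random matrix $\Pi_n$ with $n$ columns, at most $N$ of them non-zero, has the $(\eps,\rho)$-AMM property for every $(s,\beta)$-admissible $(A,A,p)$ with $p$ uniform on $[n]$. Then $N\ge c\,sq/(\beta\eps^2)$.
\end{proposition}

\begin{remark}[The third threshold]
Condition (c) guards against the event that about $\kappa$ samples share a direction and a sign and are packed into as few rows as possible. It can dominate. Fix a small $\eps$, and let $\beta=1$, $\rho=e^{-s}$ and $d\asymp s$, with $s$ large. Then (b) asks for $md\gtrsim s^2$, while (c) asks for $md\gtrsim s^3$.
\end{remark}

\noindent\textbf{Results on the leading constant.}
A logarithmic number of accumulations also recovers the Gaussian constant. The proof is in Appendix~\ref{app:constant}.

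\begin{theorem}\label{thm:constant}
For $\delta\in(0,1)$ and $\gamma\ge1$ there is a constant $C_{\delta,\gamma}$ with the following property. Let $(A,B,p)$ be $(s,\beta)$-admissible, $d\ge s\ge C_{\delta,\gamma}$ and $m\ge C_{\delta,\gamma}\beta^{-1}\log s$. Then, with probability at least $1-s^{-\gamma}$, the $(m,d,p)$-accumulative sub-sampling matrix satisfies
\[
\frac{\|A^\T\Pi^\T\Pi B-A^\T B\|}{\|A\|\|B\|}
\le\sqrt{\frac{s_A}d}+\sqrt{\frac{s_B}d}+\frac{\sqrt{s_As_B}}d+\delta\sqrt{\frac sd}.
\]
\end{theorem}

If $A=B$ has $s$ orthonormal columns, $\Pi$ is Gaussian and $s/d\to y\in(0,1]$, then $\|\Pi A\|^2-1\to2\sqrt y+y$ \cite{Geman}. Accumulative sub-sampling gives a Gaussian $\Pi A$ in the limit $m\to\infty$, so the bound is asymptotically attained.

\section{Applications to Statistical Computation}\label{sec:app}

Both applications follow from one statement, proved in Appendix~\ref{app:nystrom}. The reductions to AMM are known \cite{MM,CY}; the sizes of $d$ and $m$ are new.

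\begin{corollary}\label{cor:nystrom}
Let $K\in\R^{n\times n}$ be positive semidefinite and $0<\lambda\le\|K\|$. Put $\Psi=(K(K+\lambda I)^{-1})^{1/2}$ and $\dstat=\tr\Psi^2$, and suppose that $p_j\ge\beta(\Psi^2)_{jj}/\dstat$ for all $j$. Let $s\ge2\dstat$ and $\log(1/\rho)\le\log^2(es)$. If
\[
d\ge Cs,\qquad md\ge C\frac s\beta\log\frac{es}\rho,
\]
then with probability at least $1-\rho$ the $(m,d,p)$-accumulative sub-sampling matrix has both of the following properties.
\begin{enumerate}
\item[(i)] The Nystr\"om approximation $\widetilde K=K\Pi^\T(\Pi K\Pi^\T)^\dagger\Pi K$ satisfies $\widetilde K\preceq K\preceq\widetilde K+\lambda I$.
\item[(ii)] Let $\delta^2=\lambda/n$, and write the eigendecomposition of $K/n$ as $U_1\Sigma_1U_1^\T+U_2\Sigma_2U_2^\T$, where $\Sigma_1$ holds the eigenvalues larger than $\delta^2$. Then
$\|U_1^\T\Pi^\T\Pi U_1-I\|\le1/2$ and $\|\Pi U_2\Sigma_2^{1/2}\|\le2\delta$.
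\end{enumerate}
\end{corollary}

\subsection{Low-rank approximation}

Randomized SVD first computes the orthogonal projection $P$ onto the row space of $\Pi A$. Let $A_k$ be a best rank-$k$ approximation of $A$, and suppose that $\lambda=\|A-A_k\|_\F^2/k$ lies in $(0,\|A\|^2]$. For $K=AA^\T$ we have $\dstat\le2k$ and $\widetilde K=APA^\T$. With probabilities as in Corollary~\ref{cor:nystrom}, part (i) with $s=4k$ gives
\[
\|A-AP\|^2\le\|A-A_k\|_\F^2/k
\]
with probability at least $1-1/(4k)$, for $d=O(k)$ and $m=O(\beta^{-1}\log(ek))$.

\subsection{Kernel ridge regression}

When $K$ is an empirical kernel matrix, part (ii) is the $K$-satisfiability condition under which Yang, Pilanci and Wainwright \cite{YPW} establish their risk bound for sketched KRR.

\smallskip\noindent\textbf{Complexity analysis.}
The sketched estimator takes $O(nmd)$ kernel evaluations and additions, and $O(nd^2)$ further operations. For fixed $\rho$ and large $\dstat$, these costs are now $O(n\beta^{-1}\dstat\log\dstat)$ and $O(n\dstat^2)$. The conditions in \cite{CY} give $O(n\beta^{-1}\dstat\log^3n)$ and $O(n\dstat^2\log^4n)$.

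\section{Conclusion}

We have characterized, up to absolute constants, the sizes at which accumulative sub-sampling approximates all admissible matrix products. Except at extremely small failure probabilities, it needs no more rows than Gaussian sketching and no more samples than sub-sampling. In the remaining range, aligned samples within a row impose the additional cost in \eqref{eq:cond}(c). These are worst-case statements, and a particular input may allow smaller $d$ or $m$.

\appendix

\section{Useful facts}

We use the normalization and notation of Section~\ref{sec:structure} in all appendices. The facts in this one are standard.

\begin{lemma}[Chernoff bounds]\label{lem:chernoff}
Let $G$ be $G_i^A$ or $G_i^B$. Then
\begin{align*}
\PP\{\|G\|\ge u\}&\le2s\,(em/u)^{u/L}&&\text{for }u\ge\max\{em,L\},\\
\PP\{\tr G\ge u\}&\le(ems/u)^{u/L}&&\text{for }u\ge ms.
\end{align*}
\end{lemma}

\begin{proof}
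The second bound is the scalar Chernoff inequality. For the first we follow \cite[Chapter~7]{Tropp15}. Since $G$ is a sum of independent positive semidefinite matrices of norm at most $L$, \cite[Lemmas~3.4 and~5.8]{Tropp12} give
$\E\tr e^{tG/L}\le\tr\exp((e^t-1)\E G/L)$ for $t>0$.
Take $e^t=u/m$. The matrix $\E G/m$ has eigenvalues in $[0,1]$ and trace at most $s$, so convexity gives $\E\tr(e^{tG/L}-I)\le se^{u/L}$. On the event $\|G\|\ge u$, this non-negative trace is at least $(u/m)^{u/L}-1\ge\frac12(u/m)^{u/L}$. Apply Markov's inequality.
\end{proof}

\begin{lemma}[Anti-concentration]\label{lem:anti}
Let $c_0=e^{-8}$.
\begin{enumerate}
\item[(i)] If $\E\xi=0$ and $\E\xi^4\le81(\E\xi^2)^2<\infty$, then $\PP\{\xi\ge c_0\|\xi\|_{L^2}\}\ge c_0$.
\item[(ii)] Let $\xi_1,\dots,\xi_N$ be i.i.d., centered, with variance $\sigma^2$. If $h\in[N]$ and $\E\xi_1^4\le9(N/h)\sigma^4$, then
$\PP\{\sum_i\xi_i\ge\frac{c_0}2\sigma\sqrt{Nh}\}\ge e^{-8h}$.
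\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $\E\xi^2=1$. H\"older's inequality gives $\E|\xi|\ge1/9$, so $\E\xi_+\ge1/18$. The Paley--Zygmund inequality then gives $\PP\{\xi\ge1/36\}\ge1/1296$.

(ii) Split the sum into $h$ blocks of at least $N/(2h)$ terms. For each block sum, the fourth moment is at most $3+18$ times the squared variance. Apply (i) to each block and use independence.
\end{proof}

We also use two published inequalities. Bonami's lemma \cite[Chapter~9]{OD} states that a polynomial $\xi$ of degree at most two in independent uniform signs satisfies $\E\xi^4\le81(\E\xi^2)^2$. Mallows' inequality \cite{Mallows} states that multinomial counts satisfy $\PP\{N_j\le t_j\text{ for all }j\}\le\prod_j\PP\{N_j\le t_j\}$.

\section{Moment bounds}

\subsection{An operator inequality}

Let $\omega_1,\dots,\omega_N$ be independent, each with finitely many values. Let $P_j$ be the expectation over $\omega_j$ alone, and let $Q_j=I-P_j$. These are commuting orthogonal projections on vector-valued functions of $\omega$ with the $L^2$ inner product. Every such function has the orthogonal decomposition
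\[
f=\sum_{T\subseteq[N]}f_T,\qquad f_T=\prod_{j\in T}Q_j\prod_{j\notin T}P_j\,f.
\]
We say that $f$ has \emph{order at most $h$} if $f_T=0$ whenever $|T|>h$. Equivalently, $f$ is a sum of functions of at most $h$ of the variables. In that case
\begin{equation}\label{eq:number}
\sum_j\|Q_jf\|_{L^2}^2=\sum_T|T|\,\|f_T\|_{L^2}^2\le h\|f\|_{L^2}^2.
\end{equation}

Let $W_j=W_j(\omega_j)$ be centered random matrices of a common size, and let $S=\sum_jW_j$. Put
\[
\sigma_1^2=\Big\|\sum_j\E W_j^\T W_j\Big\|,\qquad
\sigma_2^2=\Big\|\sum_j\E W_jW_j^\T\Big\|,\qquad
v^2=\sup_{\|M\|_\F\le1}\sum_j\E\langle W_j,M\rangle^2.
\]
Transposing the $W_j$ exchanges $\sigma_1$ and $\sigma_2$ and preserves $v$.

\begin{lemma}\label{lem:op}
If $f$ has order at most $h$, then
\[
\|Sf\|_{L^2}\le\Big(\sqrt{\sigma_1^2+2hv^2}+\sqrt{\sigma_2^2+2hv^2}\Big)\|f\|_{L^2}
+\Big(\sum_{|T|\le h}\Big\|\sum_{j\in T}W_jf_T\Big\|_{L^2}^2\Big)^{1/2}.
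\]
If the $\omega_j$ are uniform signs, the last term can be omitted.
\end{lemma}

\begin{proof}
View $W_j$ as a multiplication operator. It commutes with $P_i$ for $i\ne j$, and $P_jW_jP_j=0$. Hence $S=S^++S^-+S^0$, where
\[
S^+=\sum_jQ_jW_jP_j=\sum_jW_jP_j,\qquad S^-=\sum_jP_jW_jQ_j,\qquad S^0=\sum_jQ_jW_jQ_j.
\]

\emph{The term $S^+$.} Expand $\|S^+f\|_{L^2}^2$. By Jensen's inequality, the diagonal terms satisfy
\[
\sum_j\E\langle P_jf,(\E W_j^\T W_j)P_jf\rangle\le\sum_j\E\langle f,(\E W_j^\T W_j)f\rangle\le\sigma_1^2\|f\|_{L^2}^2.
\]
For the other terms, write coordinates as superscripts and put
\[
\Gamma_j^{rkl}=P_j(W_j^{rk}f^l)=P_j(W_j^{rk}Q_jf^l).
\]
For $i\ne j$, integrating first over $\omega_i$ and $\omega_j$ gives
\[
\E\big[W_i^{rk}(P_if^k)\,W_j^{rl}(P_jf^l)\big]
=\E\big[P_iP_j(W_i^{rk}f^l)\,P_iP_j(W_j^{rl}f^k)\big]
=\E\big[\Gamma_i^{rkl}\Gamma_j^{rlk}\big].
\]
Let $\Gamma=\sum_j\Gamma_j$, and let $|\cdot|$ be the Euclidean norm of a three-index array. By Cauchy--Schwarz, the off-diagonal terms add up to
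\begin{equation}\label{eq:cross}
\E\sum_{r,k,l}\Big(\Gamma^{rkl}\Gamma^{rlk}-\sum_j\Gamma_j^{rkl}\Gamma_j^{rlk}\Big)\le\E|\Gamma|^2+\sum_j\E|\Gamma_j|^2.
\end{equation}
Fix $\omega$, $l$, a set $\mathcal J\subseteq[N]$ and a matrix $M$ with $\|M\|_\F\le1$. Two more uses of Cauchy--Schwarz give
\[
\sum_{r,k}M^{rk}\sum_{j\in\mathcal J}\Gamma_j^{rkl}
\le\sum_{j\in\mathcal J}\big(\E\langle W_j,M\rangle^2\big)^{1/2}\big(P_j[(Q_jf^l)^2]\big)^{1/2}
\le v\Big(\sum_{j\in\mathcal J}P_j[(Q_jf^l)^2]\Big)^{1/2}.
\]
Take the supremum over $M$, square, sum over $l$ and take expectations. This yields
$\E|\sum_{j\in\mathcal J}\Gamma_j|^2\le v^2\sum_{j\in\mathcal J}\|Q_jf\|_{L^2}^2$.
We use this for $\mathcal J=[N]$ and for singletons. By \eqref{eq:number}, the right side of \eqref{eq:cross} is at most $2hv^2\|f\|_{L^2}^2$. Therefore $\|S^+f\|_{L^2}^2\le(\sigma_1^2+2hv^2)\|f\|_{L^2}^2$.

\emph{The term $S^-$.} The adjoint of $S^-$ is $(S^\T)^+$, and $g=S^-f$ has order at most $h$. So
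\[
\|g\|_{L^2}^2=\E\langle(S^\T)^+g,f\rangle\le\sqrt{\sigma_2^2+2hv^2}\,\|g\|_{L^2}\|f\|_{L^2}.
\]

\emph{The term $S^0$.} The function $Q_jW_jQ_jf_T$ vanishes for $j\notin T$ and equals $(W_jf_T)_T$ for $j\in T$. Thus $S^0f_T=(\sum_{j\in T}W_jf_T)_T$. These functions are orthogonal for different $T$, which gives the last term of the lemma. If $\omega_j$ is a uniform sign, then $W_j$ and $Q_jf$ are both odd in $\omega_j$. Their product does not depend on $\omega_j$, so $S^0=0$.
\end{proof}

To obtain moments, let $h\ge1$ be an integer and note that
\[
\E\|S\|^{2h}\le\E\tr(S^\T S)^h=\sum_l\big\|\underbrace{\cdots SS^\T S}_{h\text{ factors}}\,e_l\big\|_{L^2}^2.
\]
Each factor raises the order by at most one, so every factor acts on a function of order at most $h-1$. If each of the last $h-1$ multiplications increases the $L^2$ norm by a factor of at most $R$, then
\begin{equation}\label{eq:moment}
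\E\|S\|^{2h}\le R^{2h-2}\,\E\|S\|_\F^2.
\end{equation}
The sizes of the matrices do not enter this bound.

\subsection{The sampling error}

\begin{lemma}\label{lem:D}
For every integer $h\ge1$, we have $\E\|D\|^{2h}\le sR_D^{2h}$, where $R_D=3\sqrt{mdLh}+2Lh$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:op} to the $md$ summands of $D$. By \eqref{eq:basic}, each has norm at most $2L$, and $\sigma_1^2,\sigma_2^2\le mdL$. Also $\E(a^\T Mb)^2\le L\,\E\|Mb\|^2\le L\|M\|_\F^2$, so $v^2\le mdL$. Thus \eqref{eq:moment} holds with $R=R_D$. Finally, $\E\|D\|_\F^2\le mdLs\le sR_D^2$.
\end{proof}

\subsection{The regular rows}

\begin{lemma}\label{lem:regular}
Let $S=\sum_iX_i\mathbf 1\{\text{row $i$ satisfies \eqref{eq:regular}}\}$. For every integer $h\ge1$, we have $\E\|S\|^{2h}\le sR^{2h}$, where
\[
R=m\sqrt{d(s_A+4h)}+m\sqrt{d(s_B+4h)}+\big(\sqrt{F_A}+5\sqrt{h\Theta}\big)\big(\sqrt{F_B}+5\sqrt{h\Theta}\big).
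\]
\end{lemma}

\begin{proof}
\emph{First level: across the rows.}
Let $\omega_i=(J_{ik},\eta_{ik})_{k\le m}$, and let $W_i$ be the $i$-th summand of $S$. Averaging over the signs shows that $\E W_i=0$. In a second moment of $X_i$, a pair $(k,l)$ can be matched only with $(k,l)$ or $(l,k)$. Hence
\begin{align*}
\E X_i^\T X_i&=m(m-1)\big(s_AB^\T B+B^\T AA^\T B\big),\\
\E\langle X_i,M\rangle^2&=\sum_{k<l}\E\big(a_{ik}^\T Mb_{il}+a_{il}^\T Mb_{ik}\big)^2\le2m^2\|AMB^\T\|_\F^2\le2m^2\|M\|_\F^2.
\end{align*}
The formula for $\E X_iX_i^\T$ follows by exchanging $A$ and $B$. The indicator can only decrease these quantities, so
\begin{equation}\label{eq:second}
\sigma_1^2\le dm^2(s_A+1),\quad\sigma_2^2\le dm^2(s_B+1),\quad v^2\le2dm^2,\quad\E\|S\|_\F^2\le2dm^2s_As_B.
\end{equation}

Let $f$ be one of the functions to which a factor is applied in the derivation of \eqref{eq:moment}. It has order at most $h-1$ in the rows. By \eqref{eq:second}, the two square roots in Lemma~\ref{lem:op} are bounded by the first two terms of $R$. Moreover, for fixed indices $(J_{ik})$, the function $f$ is a polynomial of degree at most $2h-2$ in the signs. The operators $P_i$ preserve this property, so every $f_T$ has it too.

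\emph{Second level: the signs within at most $h$ rows.}
Fix $T$ with $|T|\le h$, and condition on all the indices. Let $T'$ be the set of regular rows in $T$. Then
\[
\sum_{i\in T}W_i=UV^\T-\sum_{i\in T'}H_i,\qquad
U=\sum_{i\in T'}\sum_k\eta_{ik}a_{ik}e_i^\T,\quad V=\sum_{i\in T'}\sum_k\eta_{ik}b_{ik}e_i^\T.
\]
Regard $U$ as a sum of independent matrices indexed by the signs. Its three parameters are
\[
\max_{i\in T'}\tr G_i^A\le F_A,\qquad
\Big\|\sum_{i\in T'}G_i^A\Big\|\le h\Theta,\qquad
\sup_{\|M\|_\F\le1}\sum_{i\in T'}(Me_i)^\T G_i^A(Me_i)\le\Theta.
\]
By the sign case of Lemma~\ref{lem:op}, multiplication by $U$ has conditional $L^2$ operator norm at most
\[
\sqrt{F_A+4h\Theta}+\sqrt{5h\Theta}\le\sqrt{F_A}+(2+\sqrt5)\sqrt{h\Theta}
\]
on polynomials of degree at most $2h$. The same holds for $V^\T$ with $F_B$ in place of $F_A$. Both $f_T$ and $V^\T f_T$ have degree at most $2h$. In addition, $\|H_i\|\le\|G_i^A\|^{1/2}\|G_i^B\|^{1/2}\le\Theta$ for $i\in T'$. Since $(2+\sqrt5)^2+1\le25$, we obtain
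\[
\Big\|\sum_{i\in T}W_if_T\Big\|_{L^2}\le\big(\sqrt{F_A}+5\sqrt{h\Theta}\big)\big(\sqrt{F_B}+5\sqrt{h\Theta}\big)\|f_T\|_{L^2},
\]
first conditionally and then, after averaging the squares, unconditionally.

Summing the squares over $T$ and using Lemma~\ref{lem:op} gives $\|Sf\|_{L^2}\le R\|f\|_{L^2}$. The same argument applies to $S^\T$, so \eqref{eq:moment} holds. Finally, $R^2\ge4dm^2\sqrt{s_As_B}$, so \eqref{eq:second} gives $\E\|S\|_\F^2\le sR^2$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:simple}}\label{app:upper}

Assume \eqref{eq:cond} with $C_\star\ge2$, so that $d\ge s+q$ and $md\ge Lq$. Put
\[
\mu=\min\{\kappa,m\},\qquad\Delta=m\sqrt{d(s+q)}+\sqrt{mdLq}+L\kappa\mu.
\]
Then $\Delta\le4C_\star^{-1/2}\eps md$. It therefore suffices to show that $\PP\{\|Z\|>C\Delta\}<\rho$ for an absolute constant $C$ that does not depend on $C_\star$. We will use
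\begin{equation}\label{eq:Delta}
\Delta\ge m\sqrt{ds}\ge ms,\qquad\Delta\ge m\sqrt{dq},\qquad\Delta\ge L(q+\kappa\mu),\qquad ed/\kappa=\ell e^\ell.
\end{equation}
Choose the thresholds $\Theta=20\Delta/q$ and $F_A=F_B=20\Delta$, and let $\mathcal I$ be the set of irregular rows.

\subsection{The number of irregular rows}

\begin{lemma}\label{lem:count}
$\PP\{|\mathcal I|>\kappa\}\le e^{-q}$.
\end{lemma}

\begin{proof}
We have $s\le d\le e^\ell q$ and $s\le L\le md/q\le e^\ell m$. Hence
\[
s\le e^\ell\min\{q,m\}\le e^\ell\ell\mu\le e^{2\ell+\mu}.
\]
By \eqref{eq:Delta}, $em/\Theta\le e^{-\ell/2}$ and $\ell\,\Theta/L\ge20(\ell+\mu)$. For $G\in\{G_i^A,G_i^B\}$, Lemma~\ref{lem:chernoff} gives
\[
\PP\{\|G\|>\Theta\}\le2se^{-10(\ell+\mu)}\le2e^{-8\ell}.
\]
Similarly, $ems/(20\Delta)\le e^{-1}\sqrt{s/d}$ and $20\Delta/L\ge20q\ge20$. Since $\ell\le\log(ed)\le q+\log(d/s)$,
\[
\PP\{\tr G>20\Delta\}\le e^{-20q}(s/d)^{10}\le e^{-10\ell}.
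\]
So each row is irregular with probability at most $4e^{-8\ell}+2e^{-10\ell}\le e^{-3\ell}$, independently of the others. With $r=\lfloor\kappa\rfloor+1$,
\[
\PP\{|\mathcal I|\ge r\}\le(ed/\kappa)^re^{-3\ell r}=(\ell e^{-2\ell})^r\le e^{-\ell\kappa}=e^{-q}.\qedhere
\]
\end{proof}

\subsection{A uniform bound for small sets of rows}

\begin{lemma}\label{lem:few}
The variable $Y=\max_{T\subseteq[d],\,|T|\le\kappa}\|\sum_{i\in T}X_i\|$ satisfies $\|Y\|_{L^q}\le1568\,\Delta$.
\end{lemma}

\begin{proof}
We may assume $\kappa\ge1$. Put $\alpha^2=q/\Delta$ and $\theta=q/(2\sqrt\Delta)$. Then $\alpha^2L\le1$ and $\theta^2/(2\alpha^2)=q/8$.

\emph{Step 1: one linear combination.}
Fix a unit vector $u\in\R^d$ and let $x=\sum_iu_ix_i$. We claim that
\begin{equation}\label{eq:onecomb}
\E e^{\theta\|x\|}\le e^{2q}.
\end{equation}
Let $\nu_w$ be the Gaussian law $N(w,\alpha^2I)$ on $\R^{p_A}$, and define
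\[
\Lambda(g)=\log\E e^{\langle g,x\rangle}=m\sum_i\log\E\cosh(u_i\langle g,a\rangle),\qquad
\Phi=\int e^{\langle g,x\rangle-\Lambda(g)}\,\nu_0(dg).
\]
Then $\E\Phi=1$. Change the measure from $\nu_0$ to $\nu_w$ and apply Jensen's inequality. For all $w$ simultaneously, this gives
\begin{equation}\label{eq:variational}
\langle w,x\rangle\le\log\Phi+\int\Lambda\,d\nu_w+\frac{\|w\|^2}{2\alpha^2}.
\end{equation}
Let $\|w\|=\theta$. By Jensen's inequality again, $\int\Lambda\,d\nu_w\le m\sum_i\psi_i$, where
\[
\psi_i=\log\E\Big[\cosh(u_i\langle w,a\rangle)\,e^{u_i^2\alpha^2\|a\|^2/2}\Big].
\]
We bound $\psi_i$ in two ways, according to the size of $t_i=|u_i|\theta\sqrt L\ge|u_i\langle w,a\rangle|$.

Suppose that $t_i\le\ell/2$. For $z\in[0,1]$ and real $t$,
\[
e^{z/2}\cosh t\le1+z+2(\cosh t-1)\le1+z+t^2e^{|t|}.
\]
With \eqref{eq:basic}, \eqref{eq:Delta} and $e^{\ell/2}=\sqrt{ed/q}$, this gives
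\[
m\psi_i\le u_i^2\big(m\alpha^2s+m\theta^2e^{\ell/2}\big)
=u_i^2q\Big(\frac{ms}\Delta+\frac{\sqrt e}4\cdot\frac{m\sqrt{dq}}\Delta\Big)\le\frac32qu_i^2.
\]

Suppose instead that $t_i>\ell/2$. Then $4\theta^2L>\ell^2$, that is, $L\kappa^2>\Delta$. As $\Delta\ge L\kappa\mu$, this forces $\mu=m$ and $\Delta\ge L\kappa m$. Since $t_i>\ell/2\ge1/2$, we have $\psi_i\le t_i+\frac12\le4t_i^2/\ell$. Therefore
\[
m\psi_i\le u_i^2q\,\frac{L\kappa m}\Delta\le qu_i^2.
\]

Summing over $i$ gives $\int\Lambda\,d\nu_w\le3q/2$. The supremum of \eqref{eq:variational} over $\|w\|=\theta$ now yields $\theta\|x\|\le\log\Phi+2q$, which proves \eqref{eq:onecomb}.

\emph{Step 2: all sparse combinations.}
Let $k=\lfloor\kappa\rfloor$, and let $M_A$ be the supremum of $\|\sum_iu_ix_i\|$ over unit vectors $u$ with at most $k$ non-zero entries. For each support of size $k$, take a $\frac12$-net of the corresponding unit sphere with at most $5^k$ points. Then $M_A$ is at most twice the maximum over all the net points. Their number is at most
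\[
(5ed/k)^k\le(5ed/\kappa)^\kappa=(5\ell e^\ell)^\kappa\le e^{3q}.
\]
By \eqref{eq:onecomb}, the variable $\xi=M_A/(4\sqrt\Delta)$ satisfies $\E e^{q\xi}=\E e^{\theta M_A/2}\le e^{5q}$. Since $\xi\le5+2e^{(\xi-5)/2}$, we get $\|M_A\|_{L^{2q}}\le28\sqrt\Delta$. The same bound holds for the variable $M_B$ defined from the $y_i$.

\emph{Step 3.}
Let $\E_\eta$ be the expectation over the signs. For each fixed $T$ with $|T|\le\kappa$, we have $\|\sum_{i\in T}x_iy_i^\T\|\le M_AM_B$ and $\sum_{i\in T}H_i=\E_\eta\sum_{i\in T}x_iy_i^\T$. So $Y\le M_AM_B+\E_\eta[M_AM_B]$. The Jensen and Cauchy--Schwarz inequalities give $\|Y\|_{L^q}\le2\cdot28^2\Delta$.
\end{proof}

\subsection{Combining the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $h=\lceil q\rceil\le2q$ in Lemmas~\ref{lem:D} and~\ref{lem:regular}. Then $h\Theta\le40\Delta$, and both $R_D$ and $R$ are at most $C\Delta$. By Markov's inequality and Lemma~\ref{lem:few},
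\[
\PP\{\|D\|>eR_D\}\le se^{-2q},\qquad\PP\{\|S\|>eR\}\le se^{-2q},\qquad\PP\{Y>1568e\Delta\}\le e^{-q}.
\]
When $|\mathcal I|\le\kappa$, the decomposition \eqref{eq:decomp} gives $\|Z\|\le\|D\|+\|S\|+Y$. With Lemma~\ref{lem:count}, we conclude that
\[
\PP\{\|Z\|>C\Delta\}\le2se^{-2q}+2e^{-q}\le\frac{2\rho^2}{e^2}+\frac{2\rho}e<\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:simple}]
Let $u=\log(es/\eps)\ge1$. The hypothesis gives $q\le2u^2/\eps$. By (a), $d\ge\max\{q,s/\eps^2\}$, so $\ell\ge\max\{1,u-\log(2u^2)\}\ge cu$. Hence $\kappa^2=q^2/\ell^2\le Cq/\eps$, and (b) with a larger constant implies (c).
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:any}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $A=B$ with orthonormal columns, $Z=\sum_ix_ix_i^\T-mdI_s$. We write $x_{ij}$ for the $j$-th coordinate of $x_i$. The hypothesis gives the implication
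\begin{equation}\label{eq:implication}
\PP\{\|Z\|\ge z\}\ge\rho\quad\Longrightarrow\quad z\le\eps md.
\end{equation}
We take $\eps_0$ and $\rho_0$ small enough for the finitely many requirements below. In particular, $q$ exceeds any absolute constant that we need. Both inputs used below can be padded with zero rows, so $n$ may be arbitrarily large.

\smallskip\emph{Step 1: condition \textup{(a)}.}
Let the rows of $A$ be the $2^s$ vectors in $2^{-s/2}\{\pm1\}^s$, and let $p$ be uniform. This input is admissible for every $\beta$. The $x_{ij}$ are independent, and each is a sum of $m$ independent signs.

For $j\ge2$, the entry $Z_{j1}=\sum_ix_{ij}x_{i1}$ is a quadratic polynomial in independent signs with $\E Z_{j1}^2=dm^2$. Let $V=\sum_{j\ge2}Z_{j1}^2\le\|Z\|^2$. Bonami's lemma and the triangle inequality give $\|V\|_{L^2}\le9\E V$. By the Paley--Zygmund inequality, $\PP\{V\ge(s-1)dm^2/2\}\ge1/324$. So \eqref{eq:implication} gives $d\ge s/(4\eps^2)$.

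Next, $x_{i2}x_{i1}$ has variance $m^2$ and fourth moment at most $9m^4$. Apply Lemma~\ref{lem:anti}(ii) to $Z_{21}$ with $h=\min\{d,\lfloor\frac18\log(1/\rho)\rfloor\}$. By \eqref{eq:implication}, $\frac{c_0}2\sqrt{h/d}\le\eps$. For $\eps_0<c_0/2$ this excludes $h=d$, and hence gives $d\ge c\log(1/\rho)/\eps^2$. This proves (a).

\smallskip\emph{Step 2: condition \textup{(b)}.}
From now on, let $A$ be $I_s$ with one zero row appended. Put $L_0=s/\beta\ge2$, $p_j=1/L_0$ for $j\le s$, and $p_{s+1}=1-\beta$. This input is admissible, and
\[
x_{ij}=\sqrt{L_0}\sum_k\eta_{ik}\mathbf 1\{J_{ik}=j\}.
\]
Let $N_j$ be the number of pairs $(i,k)$ with $J_{ik}=j$. If $md\le L_0$, then $N_1=0$ with probability at least $1/4$. In that event $Z_{11}=-md$, contrary to \eqref{eq:implication}. So $md>L_0$, and
\[
h=\lfloor\min\{q/16,\ md/L_0\}\rfloor\ge1.
\]
The variable $L_0\mathbf 1\{J_{ik}=j\}-1$ has variance $\sigma^2=L_0-1\ge L_0/2$ and fourth moment at most $L_0\sigma^4$. With $z=\frac{c_0}4\sqrt{L_0mdh}$, Lemma~\ref{lem:anti}(ii) gives $\PP\{L_0N_j-md\ge z\}\ge e^{-q/2}$ for each $j\le s$. By Mallows' inequality, this event occurs for some $j\le s$ with probability at least
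\[
1-\exp(-se^{-q/2})=1-\exp\big(-\sqrt{s\rho/e}\big)\ge\sqrt\rho/4.
\]
Condition on the indices and choose such a $j$. The difference $Z_{jj}-(L_0N_j-md)$ is a centered quadratic polynomial in the signs. By Bonami's lemma and Lemma~\ref{lem:anti}(i), it is non-negative with probability at least $c_0$. Thus $\PP\{\|Z\|\ge z\}\ge c_0\sqrt\rho/4\ge\rho$, and \eqref{eq:implication} gives
\[
\tfrac12\min\{q/16,\ md/L_0\}\le h\le16c_0^{-2}\eps^2md/L_0.
\]
For small $\eps_0$ the minimum must be $q/16$. This proves (b).

\smallskip\emph{Step 3: condition \textup{(c)}.}
Let $c_1$ be an absolute constant with which (a) and (b) hold, and take $\eps_0\le c_1$. Then
\[
\eps d\ge s+q,\qquad u:=\eps md/L_0\ge q.
\]
In particular $d\ge q$. Fix an absolute constant $\zeta\in(0,1/13]$ with $13\zeta(2+\log(8/\zeta))\le1/4$. We assume that
\begin{equation}\label{eq:contra}
u\le\zeta^2\kappa\min\{\kappa,m\}
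\end{equation}
and derive a contradiction. This will prove (c) with constant $\zeta^2$.

First, \eqref{eq:contra} gives $q\le\kappa^2$, that is, $\ell\le\sqrt q$. So $\log(es)\le\log(ed)=\ell+\log q\le q/2$, and therefore $\rho\le e^{-q/2}$.

Next, put
\[
k_0=\min\{m,\lceil2\sqrt u\rceil\},\qquad r=\lceil4u/k_0^2\rceil,\qquad w=rk_0.
\]
Since $k_0\le3\sqrt u$, we have $4u\le rk_0^2\le13u$. Together with \eqref{eq:contra}, this gives
\[
r\le w\le\frac{13u}{k_0}\le13\max\Big\{\frac um,\sqrt u\Big\}\le13\zeta\kappa\le q\le\eps d,
\qquad\frac m{k_0L_0}=\frac u{\eps dk_0}\ge\frac w{13d}.
\]
In each of the first $r$ rows, split the $m$ samples into $k_0$ blocks of size at least $m/(2k_0)$. A block of size $g$ contains the index $1$ an odd number of times with probability $\frac12(1-(1-2/L_0)^g)$. By symmetry, its signed count $\sum_k\eta_{ik}\mathbf 1\{J_{ik}=1\}$ is therefore at least $1$ with probability at least
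\[
\tfrac14\big(1-e^{-m/(k_0L_0)}\big)\ge\frac w{104d}.
\]
Let $\mathcal E$ be the event that this happens in all $w$ blocks. The function $t\mapsto t\log(104d/t)$ increases on $(0,d]$, and $d/\kappa\le e^{2\ell}$. Hence
\[
-\log\PP(\mathcal E)\le w\log\frac{104d}w\le13\zeta\kappa\log\frac{8d}{\zeta\kappa}\le13\zeta\Big(2+\log\frac8\zeta\Big)q\le\frac q4.
\]
On $\mathcal E$, the first $r$ rows contribute
\[
\sum_{i\le r}(x_{i1}^2-m)\ge L_0rk_0^2-rm\ge3\eps md
\]
to $Z_{11}$. The contribution of the other rows is centered and independent of $\mathcal E$. By (a) and (b), its variance is at most $d(mL_0+2m^2)\le3(\eps md)^2/(c_1q)$. By Chebyshev's inequality, it is at least $-\eps md$ with probability at least $1/2$. Consequently
\[
\PP\{Z_{11}\ge2\eps md\}\ge\tfrac12e^{-q/4}\ge e^{-q/2}\ge\rho,
\]
which contradicts \eqref{eq:implication}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
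We may assume $\eps_0\le1/8$. Let $\nu_0$ be the law on $\{0,e_1,\dots,e_s\}$ that gives mass $\beta/s$ to each $e_j$. For $1\le j\le r=\lfloor s/2\rfloor$, obtain $\nu_j$ from $\nu_0$ by moving mass $4\eps\beta/s$ from $e_{2j}$ to $e_{2j-1}$.

For $0\le j\le r$, take $n\times s$ matrices $A$ with rows in this set, at least $\beta n$ of them non-zero, whose empirical row distribution tends to $\nu_j$. Put the rows in uniformly random order. These inputs are admissible for uniform $p$. The $r+1$ limits of $\frac s{\beta n}A^\T A$ have norm at most $3/2$ and pairwise distance $4\eps$. For large $n$, the AMM property thus identifies $j$ from $\Pi_nA$ with probability at least $1-\rho$.

Given $\Pi_n$, the product $\Pi_nA$ depends on only $N$ rows of $A$. Their law tends to $\nu_j^{\otimes N}$ in total variation, uniformly in their positions. So some randomized test identifies $j$ from $N$ i.i.d.\ samples with error probability at most $2\rho$. Under $\nu_0$, it outputs some $j\ge1$ with probability at most $2\rho/r$. Under $\nu_j$, it outputs that $j$ with probability at least $1/2$. The data-processing inequality gives
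\[
N\,\mathrm{KL}(\nu_j\|\nu_0)\ge\tfrac12\log\frac r{2\rho}-\log2\ge\frac q4
\]
for small $\rho_0$. Finally, $\mathrm{KL}(\nu_j\|\nu_0)\le\chi^2(\nu_j\|\nu_0)=32\eps^2\beta/s$.
\end{proof}

\section{Proof of Theorem~\ref{thm:constant}}\label{app:constant}

\begin{proof}
Put $\tau=\delta/160$, $\Delta_0=m\sqrt{ds}\ge ms$ and $h=\lceil(\gamma+2)\tau^{-1}\log s\rceil$. Choose the thresholds
\[
\Theta=\tau^2\Delta_0/h,\qquad F_A=ms_A+\tau^2\Delta_0,\qquad F_B=ms_B+\tau^2\Delta_0.
\]
If $C_{\delta,\gamma}$ is large enough, then $s\ge8$ and
\[
4h\le\tau^2s,\quad Lh\le\tau^2ms,\quad\frac\Theta m\ge e(ds)^{1/4},\quad\frac\Theta L\ge4(\gamma+2),\quad
\frac{\tau^4\Delta_0}{3L}\ge(\gamma+2)\log d.
\]
For the last inequality we used $\Delta_0/L=\frac12\beta m\sqrt{d/s}$, and $\sqrt{d/s}\,\log s\ge\log d$ for $d\ge s\ge e^2$.

By Lemma~\ref{lem:chernoff}, $\PP\{\|G_i^A\|>\Theta\}\le2s(ds)^{-\gamma-2}$. The variable $\tr G_i^A$ is a sum of independent terms in $[0,L]$, with mean $ms_A$ and variance at most $L\Delta_0$. By the scalar Bernstein inequality,
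\[
\PP\{\tr G_i^A>F_A\}\le e^{-\tau^4\Delta_0/(3L)}\le d^{-\gamma-2}.
\]
The same bounds hold for $B$. So with probability at least $1-6s^{-\gamma-1}$ all rows are regular, and then $Z=D+S$.

Let $R_0=m(\sqrt{ds_A}+\sqrt{ds_B}+\sqrt{s_As_B})\le3\Delta_0$. We have
\[
m\sqrt{d(s_A+4h)}\le m\sqrt{ds_A}+\tau\Delta_0,\qquad
\sqrt{F_A}+5\sqrt{h\Theta}\le\sqrt{ms_A}+6\tau\sqrt{\Delta_0},
\]
and likewise for $B$. Hence $R\le R_0+50\tau\Delta_0$ in Lemma~\ref{lem:regular}. Also $R_D\le5\tau\Delta_0$ in Lemma~\ref{lem:D}. By Markov's inequality, each of the events $\|S\|>e^\tau R$ and $\|D\|>e^\tau R_D$ has probability at most $se^{-2h\tau}\le s^{-\gamma-1}$. Thus, with probability at least $1-8s^{-\gamma-1}\ge1-s^{-\gamma}$,
\[
\|Z\|\le e^\tau(R_0+55\tau\Delta_0)\le R_0+160\tau\Delta_0=R_0+\delta\Delta_0.
\]
Dividing by $md$ completes the proof.
\end{proof}

\section{Proof of Corollary~\ref{cor:nystrom}}\label{app:nystrom}

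\begin{proof}
Since $\lambda\le\|K\|$, we have $\frac12\le\|\Psi\|^2\le1$. So $(\Psi,\Psi,p)$ is $(s,\beta)$-admissible. Also $q\le2\log^2(es)\le Cs$. By Corollary~\ref{cor:simple} with $\eps=1/4$, with probability at least $1-\rho$,
\begin{equation}\label{eq:Psi}
\|\Psi\Pi^\T\Pi\Psi-\Psi^2\|\le1/4.
\end{equation}

(i) Conjugating by $(K+\lambda I)^{1/2}$ gives $K-K^{1/2}\Pi^\T\Pi K^{1/2}\preceq\frac14(K+\lambda I)$. Let $Q$ be the orthogonal projection onto the kernel of $\Pi K^{1/2}$. Conjugating by $Q$ gives $\|QKQ\|\le\lambda/3$. The matrix $K-\widetilde K=K^{1/2}QK^{1/2}$ is positive semidefinite and has the same norm as $QKQ$.

(ii) We have
\[
U_1=\Psi U_1(I+\delta^2\Sigma_1^{-1})^{1/2},\qquad U_2\Sigma_2^{1/2}=\Psi U_2(\Sigma_2+\delta^2I)^{1/2}.
\]
The last factors have squared norms at most $2$ and $2\delta^2$, respectively. The first identity and \eqref{eq:Psi} give the first claim. The second identity and $\|\Pi\Psi\|^2\le5/4$ give the second.
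\end{proof}

\end{document}
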